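# LEARNING WITH THE BEST LABELLING RULE

Claude

*Autonomous unpublished manuscript*

### The Exact Asymptotic Error for an Unknown Two Class Mixing Proportion

## ABSTRACT

An unsupervised learner can label each observation itself and update its posterior density as if the label were correct. Agrawala's probabilistic teacher is one rule for choosing the labels. We determine how well the best rule can do when the unknown parameter is the mixing proportion $\theta\in(0,1)$ of two known, distinct densities. A rule may use the current observation, the current posterior density and fresh random numbers. It has no other memory, and the estimate is the posterior mean.

The least mean square error, in the local asymptotic minimax sense, is $V(\theta)/n$. Here $1/V$ is a concave envelope of the Fisher information of likelihood ratio tests. We prove the lower bound for all rules and construct one rule which attains it at every $\theta$. Its error is of order $1/n$ however much the classes overlap. By comparison, the error of the probabilistic teacher is at least of order $n^{-2D}$, where $D$ is the total variation distance between the classes.

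# CHAPTER I

# INTRODUCTION

When the class of every observation is known, Bayesian learning often needs only a few running totals. Without the classes, the exact posterior density grows more complicated at every stage. Labelling restores the simple computation: the learner attaches a class to each observation and updates as though a teacher had supplied it. All the freedom of such a scheme lies in the rule which chooses the labels.

Agrawala [1] proposed drawing each label from its current posterior distribution. He argued that this doubles the mean square error of supervised learning. He also observed, in his Section I.6, that the possible labelling rules are unlimited in variety. This leaves the question of how good a rule can be.

We answer it for an unknown two class mixing proportion. This chapter defines the problem and a constant $V(\theta)$. Chapter II shows that no rule has asymptotic error below $V(\theta)/n$ on a set of parameters of positive measure. Chapter III constructs a rule whose error is asymptotic to $V(\theta)/n$ throughout $(0,1)$. The best possible factor relative to supervised learning is therefore $V(\theta)/[\theta(1-\theta)]$.

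## I.1. Problem Formulation – Problem E

Let $f_0,f_1$ be known densities of two different distributions on any measurable space. The observations $z_1,z_2,\dots$ are independent with density

$$f_\theta=\theta f_1+(1-\theta)f_0,\qquad 0<\theta<1 .$$

Each $z_k$ receives a label $\ell_k\in\{0,1\}$. Put $S_n=\ell_1+\dots+\ell_n$. From a uniform prior, supervised updating gives the beta density with parameters $S_n+1$ and $n-S_n+1$. Knowing this density is the same as knowing $(n,S_n)$.

A *labelling rule* is therefore any family of measurable functions $q_k(z,s)\in[0,1]$. It sets $\ell_{k+1}=1$ with probability $q_k(z_{k+1},S_k)$, using fresh randomness. The estimate and its risk are

$$\hat\theta_n=\frac{S_n+1}{n+2},\qquad R_n(\theta)=E_\theta(\hat\theta_n-\theta)^2 .$$

**Problem E** – Find the least asymptotic risk over all labelling rules.

Problem C of [1] takes the class probabilities as known, but it contains our model after a recoding. Let the class $H$ be a fair bit, and let the observation be $(u,z)$ with $u\in\{0,1\}$. Give it the conditional density $\theta f_1(z)$ if $u\ne H$, and $(1-\theta)f_0(z)$ if $u=H$. Then $u$ is a fair bit independent of $z\sim f_\theta$, and labelling $H$ is equivalent to labelling $1\{u\neq H\}$. Assumption (A4) of [1] holds when $f_0,f_1$ are positive.

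## I.2. Tests and the Constant V

A *test* is a measurable function $q(z)\in[0,1]$. Its *size at* $x$ is $\int qf_x$, and its *sensitivity* is $a(q)=\int q(f_1-f_0)$. Thus

$$\int qf_\theta=\int qf_x+(\theta-x)\,a(q). \tag{1.1}$$

Let $A(x,p)$ be the largest sensitivity of a test of size $p$ at $x$. By the Neyman–Pearson lemma it is attained by a randomized likelihood ratio test $q_{x,p}$. Moreover $\partial_pA(x,\cdot)$ is the decreasing rearrangement, under $f_x$, of the score $(f_1-f_0)/f_x$.

The score has mean zero, is not almost surely zero, and lies in $[-1/(1-x),\,1/x]$. Hence $A(x,\cdot)$ is concave, vanishes at $0$ and $1$, and is positive between them. With $D=\frac12\int|f_1-f_0|$,

$$A(x,p)\le\min\Big\{\frac px,\ \frac{1-p}{1-x},\ D\Big\}. \tag{1.2}$$

The Fisher information at $x$ in a label produced by $q_{x,p}$ is

$$J(x,p)=\frac{A(x,p)^2}{p(1-p)},\qquad J(x,0)=J(x,1)=0 .$$

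Let $\hat J(x,\cdot)$ be the least concave majorant of $J(x,\cdot)$. We define

$$V(\theta)=1/\hat J(\theta,\theta). \tag{1.3}$$

These functions are continuous for $0<x<1$, $0\le p\le1$. Indeed $A(x,\cdot)$ is Lipschitz, locally uniformly in $x$, and replacing $x$ by $x'$ changes the size of a test by at most $|x-x'|$. So $A$ is continuous, and by (1.2) so is $J$. Taking concave majorants does not increase uniform distances, so $\hat J$ and $V$ are continuous too.

A *design at* $x$ consists of sizes $0<p_1<x<p_2<1$ and the weights $\lambda_1+\lambda_2=1$ for which $\lambda_1p_1+\lambda_2p_2=x$. By continuity,

$$1/V(x)=\sup_{\text{designs}}\ [\lambda_1J(x,p_1)+\lambda_2J(x,p_2)]. \tag{1.4}$$

## I.3. Calibrated Labelling and Other Methods

Call a rule *calibrated* if its test at stage $k$ has size $\hat\theta_k$ at $\hat\theta_k$. Equivalently, the posterior mean is a martingale under the learner's own predictive law. The convergence argument of [1] is built on this property. The probabilistic teacher, which uses $q=\hat\theta_kf_1/f_{\hat\theta_k}$, is calibrated.

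We have $\hat\theta_{k+1}-\hat\theta_k=(\ell_{k+1}-\hat\theta_k)/(k+3)$. For a calibrated rule, (1.1) shows that this has conditional mean $a(\theta-\hat\theta_k)/(k+3)$ with $a\le D$. Hence $R_{k+1}\ge[1-2D/(k+3)]R_k$. Since $R_1>0$,

$$R_n(\theta)\ge c\,n^{-2D}\quad\text{for some }c>0 . \tag{1.5}$$

So no calibrated rule has risk of order $1/n$ when $D<1/2$. Slowdowns of this type are classical. See Silverman [2] for the asymptotics of the probabilistic teacher, and [3], [4] for related recursions.

Kazakos [5] attained the Cramér–Rao bound for this model by stochastic approximation. His method updates a real number directly and is not a labelling scheme.

The closest result to ours in form is that of Kipnis and Duchi [6]. They find the exact asymptotic risk for estimating a location parameter from one adaptively chosen bit per observation. The loss for normal data is a factor $\pi/2$. Their encoder and estimator may use all the earlier bits. In Problem E only the sum of the bits survives, and that sum must itself serve as the estimate. Example E-2 shows that our lower bound can be nearly twice the bound given by the information in the bits.

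The usefulness of time varying rules under a memory constraint goes back to Cover; see the survey [7]. We know of no earlier determination of the optimum in Problem E, nor of a published labelling rule with risk $O(1/n)$ for every pair of classes.

## I.4. Summary

Problem E keeps the updating step of [1] and optimizes the labelling step. When the classes overlap strongly, an optimal rule has to give up calibration.

### References for Chapter I

1. Agrawala, A. K., "Learning with a Probabilistic Teacher," Harvard University, Tech. Rept. 611, 1970.
2. Silverman, B. W., "Some Asymptotic Properties of the Probabilistic Teacher," IEEE Trans. Inform. Theory, Vol. 26, 1980.
3. Titterington, D. M., "Recursive Parameter Estimation Using Incomplete Data," J. Roy. Statist. Soc. B, Vol. 46, 1984.
4. Titterington, D. M., Smith, A. F. M., and Makov, U. E., *Statistical Analysis of Finite Mixture Distributions*, Wiley, 1985, Chapter 6.
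5. Kazakos, D., "Recursive Estimation of Prior Probabilities Using a Mixture," IEEE Trans. Inform. Theory, Vol. 23, 1977.
6. Kipnis, A., and Duchi, J. C., "Mean Estimation from One-Bit Measurements," arXiv:1901.03403.
7. Berg, T., Ordentlich, O., and Shayevitz, O., "Statistical Inference with Limited Memory: A Survey," arXiv:2312.15225.

# CHAPTER II

# A LOWER BOUND FOR ALL LABELLING RULES

The count moves by zero or one at each stage, so two of its paths cannot exchange order without meeting. After they meet, the rule cannot tell them apart. It follows that a label 1 never lowers the expected final estimate. We turn this restriction into an information inequality.

## II.1. A One Sided Information Inequality

**Lemma 1.** Fix a rule and let $T$ be a nondecreasing function of $S_n$. Put $\psi(\theta)=E_\theta T$ and $m_n(\theta)=E_\theta S_n/n$. Then

$$\psi'(\theta)\le\big[\,n\,\hat J(\theta,m_n(\theta))\,\operatorname{Var}_\theta T\,\big]^{1/2}. \tag{2.1}$$

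Tests with negative sensitivity may carry much Fisher information, but they contribute nothing to the right side.

## II.2. The Lower Bound

**Theorem 1.** Every labelling rule for Problem E has the following properties.

(a) For every open interval $U\subset(0,1)$ and every $\theta_0\in U$,
$$\liminf_{n\to\infty}\ \sup_{\theta\in U}\ nR_n(\theta)\ge V(\theta_0).$$

(b) For Lebesgue almost every $\theta$, $\ \limsup_{n\to\infty} nR_n(\theta)\ge V(\theta)$.

The proof uses the stochastic monotonicity of the count, in the sense of [8]. It then follows the usual derivation of the van Trees inequality [9], with (2.1) in place of the Cramér–Rao inequality.

## II.3. Summary

Only positively oriented tests help the learner, and their average size must be close to $\theta$. These two constraints produce the envelope (1.3).

## Appendix II-A – Proof of the Lower Bound

**Proof of Lemma 1.** Let $p_k(s)$ be the size at $\theta$ of $q_k(\cdot,s)$, and let $a_k(s)$ be its sensitivity. Then $\partial_\theta p_k(s)=a_k(s)$. Write $T=h_n(S_n)$ and define, for $0\le s\le k<n$,

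$$h_k(s)=[1-p_k(s)]\,h_{k+1}(s)+p_k(s)\,h_{k+1}(s+1).$$

If $h_{k+1}$ is nondecreasing, then $h_k(s)\le h_{k+1}(s+1)\le h_k(s+1)$. By backward induction,

$$d_k(s)=h_{k+1}(s+1)-h_{k+1}(s)\ge0 .$$

From now on evaluate $d_k,p_k,a_k$ at $S_k$. The martingale $h_k(S_k)$ has increments $d_k(\ell_{k+1}-p_k)$. This gives the first identity below. Differentiating the product of the transition matrices gives the second:

$$\operatorname{Var}T=\sum_{k<n}E[d_k^2\,p_k(1-p_k)],\qquad \psi'=\sum_{k<n}E[d_ka_k].$$

Since $d_k\ge0$, we may replace $a_k$ by its upper bound $A(\theta,p_k)=[p_k(1-p_k)J(\theta,p_k)]^{1/2}$. The Cauchy–Schwarz inequality gives

$$\psi'\le\Big[\operatorname{Var}T\ \sum_{k<n}EJ(\theta,p_k)\Big]^{1/2}.$$

Finally $\sum_k Ep_k=nm_n$, so by Jensen's inequality the last sum is at most $n\hat J(\theta,m_n)$. ∎

**Proof of Theorem 1.** We first prove the following claim. *Let $\theta_0\in(0,1)$ be a Lebesgue density point of a measurable set $W$. If $nR_n\le v$ throughout $W$ for infinitely many $n$, then $v\ge V(\theta_0)$.*

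Work along those $n$. Fix $\kappa>0$ and put $\Delta=\kappa/\sqrt n$. On $[\theta_0-\Delta,\theta_0+\Delta]$ take the probability density

$$\rho(\theta)=\frac1\Delta\cos^2\frac{\pi(\theta-\theta_0)}{2\Delta},\qquad\text{for which}\quad\int\frac{\rho'^2}{\rho}=\frac{n\pi^2}{\kappa^2}.$$

Let $T$ be the point of this interval nearest to $\hat\theta_n$. It is nondecreasing in $S_n$. Integration by parts gives $1=\int\rho\,\psi'+\int\rho'(\psi-\theta)$. Apply Lemma 1 and then the Cauchy–Schwarz inequality to the two terms together:

$$1\le\Big[\int\rho\ nE_\theta(T-\theta)^2\Big]\Big[\int\rho\ \hat J(\theta,m_n(\theta))+\frac{\pi^2}{\kappa^2}\Big]. \tag{2.2}$$

At points of the interval which lie in $W$, we have $nE_\theta(T-\theta)^2\le v$ and $|m_n(\theta)-\theta|\le\sqrt{v/n}+1/n$. At the other points $nE_\theta(T-\theta)^2\le4\kappa^2$ and $\hat J$ is bounded. Their $\rho$-measure tends to zero because $\theta_0$ is a density point.

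By continuity of $\hat J$, (2.2) gives $1\le v\,[1/V(\theta_0)+\pi^2/\kappa^2]$. Letting $\kappa\to\infty$ proves the claim.

Part (a) follows with $W=U$. If (b) failed, then for some rational $v$ and some $n_0$ the set

$$W=\{\theta:\ V(\theta)>v,\ \ nR_n(\theta)\le v\text{ for all }n\ge n_0\}$$

would have positive measure. A density point belonging to $W$ would contradict the claim. ∎

### References for Chapter II

8. Daley, D. J., "Stochastically Monotone Markov Chains," Z. Wahrscheinlichkeitstheorie, Vol. 10, 1968.
9. Gill, R. D., and Levit, B. Y., "Applications of the van Trees Inequality: A Bayesian Cramér–Rao Bound," Bernoulli, Vol. 1, 1995.

# CHAPTER III

# A LABELLING RULE WHICH ATTAINS THE BOUND

The slowdown (1.5) arises because a weakly informative label moves the estimate too little. Stochastic approximation would correct this by increasing the gain. A labelling rule cannot change the unit step of the count. It can, however, read the count on a nonuniform scale which moves with time.

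## III.1. Labelling on a Moving Scale

Let $\gamma_t(x)$ be smooth, with $\gamma_t$ an increasing bijection of $[0,1]$ onto $[0,t]$. Put

$$p=\partial_t\gamma,\qquad r=t^{-1}\partial_x\gamma,\qquad X_k=\gamma_k^{-1}(S_k).$$

The ordinary scale is $\gamma_t(x)=tx$, with $p=x$ and $r=1$. The reading $X_k$ is computed from $(k,S_k)$ and requires no memory.

Suppose that $0<p<1$ at $x=X_k$ for $k\le t\le k+1$. Then $S_k<\gamma_{k+1}(X_k)<S_k+1$. So the two possible next readings

$$X^-=\gamma_{k+1}^{-1}(S_k),\qquad X^+=\gamma_{k+1}^{-1}(S_k+1)$$

lie on opposite sides of $X_k$. Define

$$g_k=(k+1)(X^+-X^-),\qquad \pi_k=\frac{X_k-X^-}{X^+-X^-},$$

and **label $z_{k+1}$ with the test $q_{X_k,\pi_k}$.**

Write $e_k=X_k-\theta$ and $\xi_{k+1}=(k+1)(X_{k+1}-X_k)$. Let $E_k$ denote expectation given the first $k$ labels. By (1.1) we have the exact identities

$$\xi_{k+1}=g_k(\ell_{k+1}-\pi_k),\qquad E_k\xi_{k+1}=-b_ke_k,\qquad b_k=g_kA(X_k,\pi_k). \tag{3.1}$$

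The reading thus performs stochastic approximation. If the derivatives of the scale vary slowly, the gain is close to $1/r$ and the test size is close to $p$.

## III.2. The Choice of the Scale

For a design at $x$, put

$$A_i=A(x,p_i),\quad J_i=J(x,p_i),\quad \bar J=\lambda_1J_1+\lambda_2J_2,\quad r_i=\frac{\bar J\,p_i(1-p_i)}{A_i}.$$

Then

$$\sum_i\lambda_i\frac{A_i}{r_i}=1,\qquad \sum_i\lambda_i\frac{p_i(1-p_i)}{r_i^2}=\frac1{\bar J}. \tag{3.2}$$

We therefore want $(p,r)=(p_i,r_i)$ for a fraction $\lambda_i$ of the time. This gives average restoring coefficient $1$ and average noise variance $1/\bar J$ in (3.1).

The scale must also stay near $tx$, so $p$ must average to $x$ and $r$ to $1$. The first condition holds for every design. If $\sum\lambda_ir_i<1$, the second can be met by adding thin strips where $r$ is large. An excess over $1$ could not be removed in this way, because $r$ must be positive. The next lemma shows that an excess never occurs.

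**Lemma 2.** Every design satisfies $\lambda_1r_1+\lambda_2r_2\le1$.

We realize the required derivatives with two rapid plane waves. This is the lamination device of the calculus of variations [10]. The enhancement of diffusion by a tilted periodic potential [11] is a physical analogue.

## III.3. The Convergence of the Rule

**Theorem 2.** For every pair of distinct classes in Problem E there is a labelling rule, depending only on $f_0$ and $f_1$, such that

$$nR_n(\theta)\to V(\theta)$$

uniformly on compact subsets of $(0,1)$. For each $\theta\in(0,1)$, its posterior distribution converges to the point mass at $\theta$ with probability one.

The construction and proof are in Appendix III-A.

## III.4. Examples

Let $I(\theta)=\int(f_1-f_0)^2/f_\theta$ be the Fisher information of an unlabelled observation.

### III.4.1. Example E-1

Take the classes $N(\pm d/2,1)$ and $\theta=1/2$. Then $A(\frac12,\frac12)=D=2\Phi(d/2)-1$, so $V\le1/(4D^2)$.

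At $d=1$, every calibrated rule has risk at least $c\,n^{-0.77}$ by (1.5). The rule of Theorem 2 has risk below $1.71/n$ for large $n$.

As $d\to0$ we have $VI\to\pi/2$. To see this, note that $J/I$ is the squared correlation between a test $1\{z>c\}$ and the score $2\tanh(dz/2)$. It tends to $\varphi(c)^2/[\Phi(c)(1-\Phi(c))]$, where $\varphi$ is the standard normal density. The convergence is uniform in $c$, by dominated convergence on bounded sets and the Cauchy–Schwarz inequality in the tails. The limit has its maximum $2/\pi$ at $c=0$ (see [6], Section II), and that test has size $1/2$.

### III.4.2. Example E-2

Fix $\theta\le1/2$ and $0<\beta<1/2$. On $[0,1]$ put

$$\phi(z)=\min\{\sqrt\beta\,z\sqrt{1-z},\ 1-z\},\qquad f_1=1+(1-\theta)\phi',\qquad f_0=1-\theta\phi'.$$

The function $\phi$ is concave, vanishes at both ends, and has slopes in $[-1,\sqrt\beta]$. So $f_0,f_1$ are positive densities, $f_\theta=1$, and $A(\theta,\cdot)=\phi$. Hence $J(\theta,p)\le\beta p$, with equality for $p\le1-\beta$. It follows that

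$$V(\theta)=\frac1{\beta\theta},\qquad I(\theta)\ge\beta\int_\beta^1\frac{(3u-1)^2}{4u}\,du\ge\frac\beta4\Big(\ln\frac1\beta-6\Big). \tag{3.3}$$

Now take $\theta=1/2$ and alternate the test $q_{1/2,\,1-\beta}$ with its complement. The labels have the correct frequency $1/2$, and each carries information $\beta(1-\beta)$. For small $\beta$ this is nearly twice $1/V=\beta/2$. Thus Theorem 1 does not follow from bounding the information in the labels, even with their frequency constrained.

## III.5. Some Properties of the Optimal Constant

**Theorem 3.** Write $V=V(\theta)$, $I=I(\theta)$ and $\theta_*=\min(\theta,1-\theta)$.

(a) Always $VI\ge1$. Unless the classes are mutually singular, equality holds for at most one $\theta$.

(b) If $V\ge1$, then $VI\le[\ln(V/\theta_*)+12]/(4\theta_*)$.

(c) For each $\theta$ and each $v>2/\theta_*$, there are positive densities with $V=v$ and $VI\ge[\ln(\theta_*V)-6]/(4\theta_*)$.

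The proof is in Appendix III-B.

## III.6. Summary

A moving scale attains the bound of Chapter II with no added memory. At a fixed $\theta$ and a given large $V$, the worst ratio of the optimal risk to the Cramér–Rao bound is $(\ln V)/(4\theta_*)+O(1)$.

## Appendix III-A – Construction of the Rule

**Proof of Lemma 2.** By concavity, $A(x,p)/p$ is nonincreasing in $p$ and $A(x,p)/(1-p)$ is nondecreasing. Their product is $J(x,p)$. Using (1.2), for $i=1,2$ we get

$$J_1\le\frac1x\cdot\frac{A_i}{1-p_i},\qquad J_2\le\frac{A_i}{p_i}\cdot\frac1{1-x}.$$

Hence $r_i\le\lambda_1p_i/x+\lambda_2(1-p_i)/(1-x)$. Averaging with the weights $\lambda_i$ gives $\sum\lambda_ir_i\le\lambda_1+\lambda_2=1$. ∎

A *pattern* is a smooth function $w(t,y)$ on $[0,1]^2$ which vanishes near the boundary. Given $x$, put $r=1+w_y$ and $p=w_t+xr$. Call $w$ *$\varepsilon$-good for* $x$ if:

(P1) $r>0$ and $0<p<1$ throughout the square;

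(P2) along every segment in the square with $dy/dt=x$,

$$\Big|\int\Big[\frac{A(x,p)}r-1\Big]dt\Big|\le\varepsilon,\qquad \Big|\int\Big[\frac{p(1-p)}{r^2}-V(x)\Big]dt\Big|\le\varepsilon .$$

**Lemma 3.** For every $x\in(0,1)$ and $\varepsilon>0$ there is a pattern which is $\varepsilon$-good for $x$.

**Proof.** By (1.4), choose a design with $|1/\bar J-V(x)|\le\varepsilon/2$. By Lemma 2, $c=1-\sum\lambda_ir_i$ lies in $[0,1)$. Use the coordinates $(t,u)$ with $u=y-xt$. In these coordinates $(p,r)=(x,1)+\nabla w$.

For small $\delta>0$, choose smooth functions $F,G$ of period one as follows.

- $-\lambda_1\le F'\le\lambda_2$. Also $F'=\lambda_2$ on a fraction at least $\lambda_1-\delta$ of the period, and $F'=-\lambda_1$ on a fraction at least $\lambda_2-\delta$.
- $-2/\delta\le G'\le1$, and $G'=1$ outside a fraction $\delta$ of the period.

Both derivatives can be obtained by smoothing step functions of mean zero. For large $M$ put

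$$\tilde w=\frac1MF\big(M[(p_1-p_2)t+(r_1-r_2)u]\big)-\frac cM\,G\big(M[u+\delta^2t]\big).$$

Then

$$(x,1)+\nabla\tilde w=\big(x+(p_1-p_2)F',\ 1-c+(r_1-r_2)F'\big)+\big(-c\delta^2G',\ c(1-G')\big).$$

The first vector on the right lies on the segment joining $(p_1,r_1)$ to $(p_2,r_2)$. It equals these endpoints when $F'=\lambda_2$ and $F'=-\lambda_1$ respectively. The second vector has first coordinate at most $2\delta$ in absolute value, and its second coordinate is nonnegative.

Let $w=\chi\tilde w$, where $\chi$ is a smooth cutoff with values in $[0,1]$. It equals $1$ for $(t,y)\in[\delta,1-\delta]^2$ and vanishes near the boundary. For fixed $\delta$, $\nabla w=\chi\nabla\tilde w+O(1/M)$. Taking $\delta$ small and then $M$ large gives

$$p_1/2\le p\le(1+p_2)/2,\qquad r\ge\tfrac12\min(1,r_1,r_2).$$

This proves (P1). It also bounds both integrands in (P2) independently of $\delta$ and $M$.

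Consider a segment of slope $x$ and duration $T\le1$. It spends time at most $2\delta+2\delta/x$ outside $[\delta,1-\delta]^2$. On it $u$ is constant, so the arguments of $F$ and $G$ move at the nonzero speeds $M|p_1-p_2|$ and $M\delta^2$. Take $M$ so large that each completes a period in time less than $\delta$.

Apart from time $O(\delta)$, the segment then splits into two sets, of durations $\lambda_iT+O(\delta)$, on which $(p,r)=(p_i-c\delta^2,\,r_i)$. The implied constants do not depend on $\delta$, $M$ or the segment. By (3.2), the two integrals in (P2) equal $O(\delta)$ and $T[1/\bar J-V(x)]+O(\delta)$. A small $\delta$ proves (P2). ∎

**One block of the rule.** Fix $\varepsilon<1/8$. By continuity, a pattern which is $\varepsilon/2$-good for $x$ is $\varepsilon$-good throughout a closed neighbourhood of $x$. Compactness gives $\eta_0>0$ and a finite set of patterns with the following property. For each $x\in[2\varepsilon,1-2\varepsilon]$, one of them, $w^x$, is $\varepsilon$-good for all $x'$ with $|x'-x|\le\eta_0$. The inequalities (P1) hold with a uniform margin.

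Take positive integers $L,n$ with $L/n\le\min(\eta_0,\varepsilon/2)$. For $n\le t\le n+L$ and each integer $j$ with $jL/n\in[2\varepsilon,1-2\varepsilon]$, put

$$\Gamma(t,y)=y+L\,w^{jL/n}\Big(\frac{t-n}L,\ \frac yL-j\Big),\qquad jL\le y\le(j+1)L .$$

Elsewhere put $\Gamma(t,y)=y$. Define $\gamma_t(x)=\Gamma(t,tx)$. As functions of $(t,y)$, the quantities of Section III.1 are

$$r=\Gamma_y,\qquad p=\Gamma_t+(y/t)\,\Gamma_y .$$

In the $j$th patterned square $|y/t-jL/n|\le L/n$. So there is a constant $C_0=C_0(\varepsilon)$, independent of $L$ and $n$, such that

$$C_0^{-1}\le r\le C_0\ \text{ everywhere},\qquad C_0^{-1}\le p\le1-C_0^{-1}\ \text{ when }\varepsilon\le y/t\le1-\varepsilon. \tag{3.4}$$

For $0\le y\le t$, both $r$ and $p$ have Lipschitz constant $O(1/L)$. Also $\gamma_t(x)=tx$ at both ends of the block, and whenever $x\notin[3\varepsilon/2,\,1-3\varepsilon/2]$.

At the stages $n\le k<n+L$, assign the label $1$ if $X_k<\varepsilon$ and the label $0$ if $X_k>1-\varepsilon$. We call these steps *forced*. Otherwise use the test of Section III.1.

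**Lemma 4.** For each $\varepsilon<1/8$ there are $C,L,n_0$ and $\eta>0$ such that the following hold for $n\ge n_0$ and $\theta\in[3\varepsilon,1-3\varepsilon]$.

(i) Throughout the block, $|\xi_{k+1}|\le C$ and $E_k\xi_{k+1}=-b_ke_k$ with $1/C\le b_k\le C$.

(ii) If $|e_n|\le\eta$, then

$$\Big|E_ne_{n+L}^2-\Big(1-\frac{2L}n\Big)e_n^2-\frac{L\,V(\theta)}{n^2}\Big|\le10\,\varepsilon\,\frac Ln\Big(e_n^2+\frac1n\Big). \tag{3.5}$$

**Proof.** (i) At an unforced step, (3.4) and the mean value theorem give $C_0^{-1}\le g_k\le C_0$ and $C_0^{-3}\le\pi_k\le1-C_0^{-3}$. The assertion follows from (3.1), since $A$ is continuous and positive on the compact set concerned.

If $X_k<\varepsilon$, both readings are on the ordinary scale, so $\xi_{k+1}=1-X_k$. We take $b_k=(1-X_k)/(\theta-X_k)$, which lies in $[1,1/(2\varepsilon)]$. The other forced case is symmetric. The resulting $C$ does not depend on $L$ or $n$.

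(ii) Keep $\varepsilon$ fixed. Let $o(1)$ denote a quantity tending to zero as $\eta\to0$, $L\to\infty$ and $L/n\to0$, uniformly in $\theta$, in $k$ and in the starting count.

Put $x=X_n$ and $Y_k=kX_k$. By (i), $|X_k-x|\le CL/n$. Hence $e_k=o(1)$ and no step is forced. We have $Y_{k+1}-Y_k=X_k+\xi_{k+1}$ and $E_k\xi_{k+1}=o(1)$. Orthogonality of martingale increments gives

$$E_n|Y_k-kx|\le L\,o(1)+C\sqrt L=L\,o(1). \tag{3.6}$$

The mean value theorem and the Lipschitz bounds give

$$g_k=1/r(k,Y_k)+o(1),\qquad \pi_k=p(k,Y_k)+o(1).$$

By (3.6) and the same bounds, replacing $Y_k$ by $kx$ here costs $o(1)$ in mean. By (1.1), the next label is $1$ with probability $\pi_k+o(1)$. Therefore $E_k\xi_{k+1}^2=g_k^2\pi_k(1-\pi_k)+o(1)$.

By uniform continuity, the block averages of $E_nb_k$ and $E_n\xi_{k+1}^2$ are thus within $o(1)$ of the time averages of $A(x,p)/r$ and $p(1-p)/r^2$ along the line $y=tx$. This line meets at most two squares, and each carries a pattern which is $\varepsilon$-good for $x$. Also $V(x)=V(\theta)+o(1)$. By (P2) we can fix $\eta,L,n_0$ so that

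$$\Big|\frac1L\sum_kE_nb_k-1\Big|\le3\varepsilon,\qquad\Big|\frac1L\sum_kE_n\xi_{k+1}^2-V(\theta)\Big|\le3\varepsilon. \tag{3.7}$$

Now

$$E_ne_{n+L}^2=e_n^2+\sum_kE_n\Big[-\frac{2b_ke_k^2}{k+1}+\frac{\xi_{k+1}^2}{(k+1)^2}\Big].$$

Since $|e_k-e_n|\le CL/n$, we have $|e_k^2-e_n^2|\le(\varepsilon/C)e_n^2+C_1/n^2$, with $C_1$ independent of $n$. Replace $e_k^2$ by $e_n^2$, and $k+1$ by $n$. After enlarging $n_0$, the total cost is at most $3\varepsilon(L/n)(e_n^2+1/n)$. Applying (3.7) gives (3.5). ∎

**Proof of Theorem 2.** Put $\varepsilon_j=1/(j+8)$ and $\Lambda_n=\ln\ln n$. Choose integers $n_1<n_2<\cdots$ so large that the constants of Lemma 4 for $\varepsilon_j$ satisfy

$$n_j\ge n_0,\qquad \max(C,\ L,\ 1/\eta,\ 1/\varepsilon_j)\le\Lambda_{n_j}.$$

Give the first $n_1$ observations the label $0$. Then use consecutive blocks. A block starting at time $n$ uses $\varepsilon_j$ for the largest $j$ with $n_j\le n$. The readings agree at the block ends, where $X_n=S_n/n$. The schedule is deterministic, so this is a labelling rule.

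Fix a compact set $K\subset(0,1)$. Lemma 4 applies to all $\theta\in K$ in all sufficiently late blocks. The estimates below are uniform on $K$.

*Step 1: a tail bound.* We show that for large $n$,

$$P_\theta(|e_n|>1/\Lambda_n)\le n^{-3}. \tag{3.8}$$

Put $\Lambda=\Lambda_n$, $\delta=1/(2\Lambda)$ and $m=\lceil\sqrt n\,\rceil$. For $m\le k<n$, Lemma 4(i) gives

$$e_{k+1}-e_k=-\frac{b_ke_k}{k+1}+(N_{k+1}-N_k),\qquad b_k\ge1/\Lambda,$$

where $N$ is a martingale with increments bounded by $2\Lambda/(k+1)$. Suppose that $e_n>2\delta$. There are two cases.

- If $e_k>\delta$ throughout $[m,n]$, then $N_n-N_m\ge-1+(\delta/\Lambda)\sum_{k=m}^{n-1}(k+1)^{-1}$. This exceeds $\delta/2$ for large $n$.
- Otherwise let $k$ be the last index in $[m,n)$ with $e_k\le\delta$. Then $e_{k+1}\le\delta+\Lambda/m$, and every later drift term is negative. So $N_n-N_{k+1}\ge\delta/2$ for large $n$.

The case $e_n<-2\delta$ is symmetric. The squares of the increment bounds sum to at most $4\Lambda^2/m$. Azuma's inequality and a union bound show that the probability in (3.8) is at most $2n\exp[-m/(128\Lambda^4)]$. This proves (3.8).

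If $k$ lies in the block starting at $n$, then

$$|\hat\theta_k-X_n|=O(\Lambda_n/n). \tag{3.9}$$

By the Borel–Cantelli lemma, $\hat\theta_k\to\theta$ with probability one. The beta posterior has variance $O(1/k)$, so it converges to the point mass at $\theta$.

*Step 2: the risk.* At block ends put $U_n=nE_\theta e_n^2$ and $\tau=L/n$. Take expectations in (3.5). By (3.8), the event $|e_n|>\eta$ contributes $O(n^{-3})$. Multiply by $n+L$ and note that $\tau\le\varepsilon$ for large $n$. We obtain

$$U_{n+L}=(1-\tau)U_n+\tau V(\theta)+O\big(\varepsilon\tau(U_n+1)\big),$$

with an implied constant which does not depend on the block. For late blocks this gives

$$|U_{n+L}-V(\theta)|\le(1-\tau/2)\,|U_n-V(\theta)|+O(\varepsilon\tau).$$

The sum of $\tau$ over the blocks diverges, because $\tau\ge\ln[(n+L)/n]$. Since $\varepsilon\to0$, it follows that $U_n\to V(\theta)$ uniformly on $K$. By (3.9), $kR_k(\theta)\to V(\theta)$ along all integers $k$, uniformly on $K$. ∎

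## Appendix III-B – Proof of Theorem 3

(a) The sensitivity of a test is its covariance with the score, and a test of size $p$ has variance at most $p(1-p)$. Hence $J(\theta,p)\le I$, and $VI\ge1$.

Equality $J(\theta,p)=I$ requires the test to be an indicator and the score to be an increasing affine function of it. The test is then $1\{f_1>f_0\}$, so only one size can give equality. The value $\hat J(\theta,\theta)$ is attained by a mixture of at most two sizes with mean $\theta$. Thus $VI=1$ forces that one size to equal $\theta$, which means

$$(1-\theta)\int_{f_1>f_0}f_0=\theta\int_{f_1\le f_0}f_1 .$$

This has at most one solution unless both integrals vanish. In that case the classes are mutually singular.

(b) Let $\omega(p)=\alpha(1-p)+\beta p$ be a supporting line of $\hat J(\theta,\cdot)$ at $\theta$. Then $\alpha,\beta\ge0$ and $\omega(\theta)=1/V$. So $\alpha+\beta\le m$, where $m=1/(\theta_*V)$. Put $Q=p(1-p)\omega$ and write $A=A(\theta,\cdot)$. By (1.2),

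$$A\le B=\min\{\sqrt Q,\ p/\theta_*,\ (1-p)/\theta_*\}.$$

The function $2QQ''-Q'^2$ has derivative $2QQ'''$, which has constant sign on $[0,1]$. The function is nonpositive at both ends, and hence throughout. Thus $\sqrt Q$ and $B$ are concave, and $|B'|\le1/\theta_*$.

Since $A$ is concave, $\int A'(B'-A')=\int(B-A)\,d(-A')\ge0$. The Cauchy–Schwarz inequality then gives $I=\int A'^2\le\int B'^2$.

Put $\delta=m\theta_*^2=\theta_*/V\le1/2$. As $Q\le mp(1-p)$, we have $B=\sqrt Q$ on $[\delta,1-\delta]$. There

$$4B'^2=\frac{Q'^2}Q=Q''+\frac Q{p^2}+\frac Q{(1-p)^2}+\frac{Q\omega'^2}{\omega^2}.$$

The four terms are at most $2m$, $\ \alpha/p+\beta$, $\ \beta/(1-p)+\alpha$ and $m$ respectively. Therefore

$$I\le\frac{2\delta}{\theta_*^2}+\frac m4\ln\frac1\delta+m=\frac m4\Big(\ln\frac V{\theta_*}+12\Big).$$

(c) Exchanging the classes if necessary, assume $\theta\le1/2$. Apply (3.3) with $\beta=1/(\theta v)$. ∎

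### References for Chapter III

10. Müller, S., "Variational Models for Microstructure and Phase Transitions," Lecture Notes in Mathematics 1713, Springer, 1999.
11. Reimann, P., et al., "Giant Acceleration of Free Diffusion by Use of Tilted Periodic Potentials," Phys. Rev. Lett., Vol. 87, 010602, 2001.

# CHAPTER IV

# CONCLUDING REMARKS

For the mixing proportion of two known classes, the best labelling rule has asymptotic risk exactly $V(\theta)/n$. The slow convergence of the probabilistic teacher can always be removed without changing the updating step or adding memory. A constant factor over the Cramér–Rao bound generally remains.

## IV.1. Questions for Further Work

1. **Small samples.** Our rule is asymptotic, and its blocks may be very long. We make no claim about its performance at practical sample sizes. How quickly can $nR_n$ approach $V$?

2. **More classes.** With three or more classes, paths of the count vector can pass around one another, and Lemma 1 no longer applies. What replaces $V$?

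3. **Unknown class densities.** Examples C-1 and C-2 of [1] have real valued sufficient statistics. Our theorems do not cover them, and their optimal constants remain to be found.
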